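\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{setting}{Setting}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{case}{Case}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Empirical risk minimization over clipped ReLU networks solves linear Kolmogorov equations with unbounded initial functions at the optimal confidence rate}
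\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Wang showed that empirical risk minimization (ERM) over clipped ReLU networks overcomes the curse of dimensionality for linear Kolmogorov partial differential equations (PDEs) with polynomially growing initial functions. Their theorem needs affine coefficients and a tail condition, and its sample size is polynomial in $\varrho^{-1}$, where $\varrho$ is the failure probability. We remove the tail condition, admit nonlinear coefficients, and reduce the dependence on $\varrho$ to the optimal order $\log(1/\varrho)$. The estimator is unchanged: it minimizes the quadratic loss on the raw, heavy-tailed labels. The improvement comes from $O(\log(1/\varrho)/\log\log(1/\varrho))$ additional parameters, with which a clipped network can absorb all outliers. For Black--Scholes call options we prove that this number of parameters is necessary at bounded depth. We also show that the failure probability with $m$ samples is $\exp\{-\Theta(V\log^2(m/V))\}$, where $V=W^2\log W$ and $W$ is the width of the added layers. The underlying generalization bound needs only a bounded conditional moment of some order $p>1$.
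\end{abstract}

\section{Introduction}

The solution of a linear Kolmogorov partial differential equation (PDE) at a fixed time is the regression function of a pair of random variables that can be simulated. Beck et al.~\cite{Beck} turned this observation into a deep learning algorithm for high-dimensional equations, which fits a neural network to simulated data by least squares. Neural networks can approximate such solutions with a number of parameters polynomial in the dimension $d$ and the inverse accuracy $\varepsilon^{-1}$, see \cite{Grohs,JSW,RZ}. This paper asks how many samples empirical risk minimization (ERM) needs in order to reach squared error $\varepsilon$ with probability $1-\varrho$.

For bounded initial functions, Berner et al.~\cite{Berner} proved that ERM over clipped ReLU networks needs a sample size polynomial in $d$, $\varepsilon^{-1}$ and $\log(1/\varrho)$. Call options are not covered by this result. Xiao and Wang \cite[Theorems 3.1 and 3.2]{XW} treated polynomially growing initial functions, for affine coefficients and under a tail condition on the diffusion. Their sample size is polynomial in $\varrho^{-1}$. Error bounds for related methods were obtained in \cite{Cimpean,Gonon,XFW}.

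The loss in confidence is in line with the literature on heavy-tailed regression, where the deviation bounds for least squares decay polynomially \cite{KP}. The closest result is due to Fan et al.~\cite[Theorem 3.3]{FGZ}. Over clipped ReLU networks they prove an exponential deviation bound for the Huber loss, and a polynomial one for the quadratic loss. Ding et al.~\cite{DLX} extend the exponential bounds to all large Huber parameters, to infinite variance and to the quantile loss. In these works, as in the work of Catoni \cite{Catoni} on the mean, a logarithmic dependence on $\varrho$ is obtained by changing the estimator.

We show that over clipped networks the estimator need not be changed. For every $\alpha>1$, ordinary ERM succeeds with
\[
m\ \geq\ q(d,\varepsilon^{-1})+Cd^{C}\varepsilon^{-\alpha}\log(1/\varrho)
\]
samples, where $q$ is a polynomial (Theorem~\ref{thm:total}). No tail condition is assumed, and the coefficients may be nonlinear. Every estimator needs $c\,\varepsilon^{-1}\log(1/\varrho)$ samples, so the order in $\varrho$ is optimal. The price is $O(\log(1/\varrho)/\log\log(1/\varrho))$ additional parameters. For Black--Scholes calls we prove that this price is unavoidable at bounded depth, and that a fixed class needs $\exp(c\sqrt{\log(1/\varrho)})$ samples. In particular, $\varrho^{-1}$ cannot simply be replaced by $\log(1/\varrho)$ in \cite[Theorem 3.1]{XW}. For these equations we also determine the logarithm of the failure probability up to constant factors (Theorem~\ref{thm:BS}).

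The idea is as follows. A function clipped at level $D$ can do no better at a huge label than to take the value $\pm D$. Suppose the class contains a good approximation of the solution with a narrow spike added at each outlier. Then the empirical minimizer gains nothing over this competitor at the outliers, so it must be at least as good on the remaining data. Fitting outliers by spikes is not a new idea. Fan et al.~\cite{FGZ} use it to prove \emph{lower} bounds for least squares, and it appears in the study of interpolating networks \cite{Haas,MW}. Here it yields upper deviation bounds. To avoid losing logarithmic factors, we need a network in which the number of available spikes has the order of the pseudo-dimension.

Section~\ref{sec:back} fixes the learning problem and lists the results that we quote. Section~\ref{sec:main} treats the generalization, approximation and estimation errors in turn, and then proves the lower bounds for heat and Black--Scholes equations. Section~\ref{sec:conc} contains closing remarks.

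\section{Background Knowledge}\label{sec:back}

\subsection{Deep learning and empirical risk minimization}

Fix $T>0$ and $u<v$. Let $\mu_d:\R^d\to\R^d$ and $\sigma_d:\R^d\to\R^{d\times d}$ be Lipschitz continuous, and let $\varphi_d$ be continuous and polynomially growing. We consider
\begin{equation}\label{eq:pde}
\partial_tf_d=\tfrac12\mathrm{Trace}\big(\sigma_d\sigma_d^{*}\nabla_x^2f_d\big)+\langle\mu_d,\nabla_xf_d\rangle,\qquad f_d(\cdot,0)=\varphi_d .
\end{equation}
By its solution we mean the Feynman--Kac solution $f_d(x,t)=\E[\varphi_d(S_t^x)]$, where
\[
dS^x_t=\mu_d(S^x_t)\,dt+\sigma_d(S^x_t)\,dB_t,\qquad S_0^x=x,
\]
and $B$ is a $d$-dimensional Brownian motion. Let $X$ be uniform on $[u,v]^d$ and independent of $B$, and put $Z=\varphi_d(S_T^X)$. Then $f_d(X,T)=\E[Z\mid X]$, which is an instance of the following setting.

\begin{setting}[Regression and ERM]\label{set:erm}
Let $X$ be uniform on $[u,v]^d$, let $Z$ be integrable, and let $f^*(X)=\E[Z\mid X]$. Write $\norm{f}^2=\E[f(X)^2]$. For independent copies $(x_i,z_i)_{i\leq m}$ of $(X,Z)$, put
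\[
\cE_m(f)=\frac1m\sum_{i=1}^m(f(x_i)-z_i)^2 .
\]
Let $D\geq1$, and let $\cH\subseteq C([u,v]^d)$ be a compact class of functions with values in $[-D,D]$. We denote by $\hat f$ any measurable choice of a minimizer of $\cE_m$ over $\cH$.
\end{setting}

\begin{defn}[Clipped ReLU networks]
A ReLU network with architecture $a=(N_0,\dots,N_L)$ is a composition of $L$ affine maps $\R^{N_{l-1}}\to\R^{N_l}$, with $y_+=\max\{y,0\}$ applied componentwise between them. Its depth is $L(a)=L$, and it has $P(a)=\sum_lN_l(N_{l-1}+1)$ parameters. Let $\Clip_D(y)=\max\{-D,\min\{y,D\}\}$. For $N_0=d$ and $N_L=1$, the class $\cN_{a,R,D}$ consists of the functions $\Clip_D\circ\Phi$ on $[u,v]^d$, where $\Phi$ has architecture $a$ and all its parameters lie in $[-R,R]$.
\end{defn}

This class is compact, being a continuous image of a cube. We shall enlarge it by a few layers at the output.

\begin{defn}[Extended architecture]
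For $a=(d,N_1,\dots,N_{L-1},1)$ and an integer $W\geq8$, put
\[
a[W]=(d,N_1+1,\dots,N_{L-1}+1,3,W,W,W,1),\qquad V=W^2\log W .
\]
\end{defn}

The first $L$ affine maps of $a[W]$ have at most $5P(a)$ parameters, and the last four have $2W^2+7W+1$. Hence
\begin{equation}\label{eq:count}
P(a[W])\leq5P(a)+3W^2 .
\end{equation}

\subsection{Estimation error of empirical risk minimization}

We shall compare the estimation error $\norm{\hat f-f^*}^2$ with the approximation error
\[
A(a,R,D)=\min_{f\in\cN_{a,R,D}}\norm{f-f^*}^2
\]
of the class \emph{before} extension. Complexity is measured by the pseudo-dimension $\Pdim(\cH)$, which is the VC dimension of the sets $\{(x,y):f(x)>y\}$, $f\in\cH$. Throughout, $C$ and $c$ denote positive constants that may change from line to line. We quote three results, in which $U\geq1$ and $C$ is absolute.

\begin{enumerate}
\item[(F1)] (Haussler \cite{Haussler}.) Let a class of $[-1,1]$-valued functions have pseudo-dimension at most $U$. For every probability measure $\nu$ and $r\in(0,1]$, it contains an $r$-net in $L^1(\nu)$ with at most $e(U+1)(4e/r)^U$ elements.
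\item[(F2)] (Bartlett et al.~\cite[main upper bound]{BHLM}.) If $P_l(a)$ is the number of parameters in the first $l$ affine maps, then
\[
\Pdim(\cN_{a,R,D})\leq C\log P(a)\sum_{l=1}^{L(a)}P_l(a)\leq CL(a)P(a)\log P(a).
\]
Their theorem is stated for the VC dimension of unclipped networks. It gives (F2) when the threshold is fed to the output unit as one more input, since clipping does not increase the pseudo-dimension.
\item[(F3)] (\cite[Section 8.3]{Vershynin}.) Consider a class of sets with VC dimension at most $U$, and $k$ independent samples. The expected largest difference between empirical frequency and probability is at most $C\sqrt{U/k}$.
\end{enumerate}

By (F2) and \eqref{eq:count}, for every $R'$,
\begin{equation}\label{eq:pdim}
\Pdim(\cN_{a[W],R',D})\leq CV\qquad\text{whenever }W^2\geq L(a)P(a).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Generalization error}

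We work in Setting~\ref{set:erm}. The following truncation is used only in the analysis.

\begin{defn}
Let $\tau\geq1$. The sample $(x_i,z_i)$ is an \emph{outlier} if $|z_i|>D\tau$. Put $z^\tau=\Clip_{D\tau}(z)$ and
\begin{gather*}
\cE_m^\tau(f)=\frac1m\sum_{i=1}^m(f(x_i)-z_i^\tau)^2,\\
\psi(\tau)=\operatorname{ess\,sup}\PP[\,|Z|>D\tau\mid X],\qquad \chi(\tau)=\E[(|Z|/D-\tau)_+].
\end{gather*}
\end{defn}

The first lemma explains why the size of the outliers does not matter.

\begin{lem}\label{lem:absorb}
If $g\in\cH$ satisfies $g(x_i)=D\operatorname{sgn}(z_i)$ at every outlier, then $\cE_m^\tau(\hat f)\leq\cE_m^\tau(g)$.
\end{lem}

\begin{proof}
Expanding the squares gives
\[
\cE_m^\tau(\hat f)-\cE_m^\tau(g)=\cE_m(\hat f)-\cE_m(g)-\frac2m\sum_{i=1}^m\big(g(x_i)-\hat f(x_i)\big)(z_i-z_i^\tau).
\]
We have $\cE_m(\hat f)\leq\cE_m(g)$. Only outliers contribute to the sum, and their terms are nonnegative because $|\hat f|\leq D$.
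\end{proof}

The function $g$ will depend on the data, so we need a bound for $\cE_m^\tau$ that is uniform over $\cH$. We use offset symmetrization in the manner of \cite{LRS}. Let $\sP$ denote expectation under the law of $(X,Z)$, and let $\sP_m$ denote the sample mean.

\begin{lem}\label{lem:offset}
Let $\mathcal G$ be a class of functions of $(x,z)$ bounded by $M$ and separable in the uniform norm. Suppose that for every finitely supported probability measure $\nu$ it contains an $r$-net in $L^1(\nu)$ with at most $N$ elements. Let $0<\lambda\leq1/M$ and $y>0$. With probability at least $1-e^{-y}$,
\[
(\sP-\sP_m)g\leq\lambda(\sP+\sP_m)g^2+6r+\frac{\log N+y}{\lambda m}\qquad\text{for all }g\in\mathcal G .
\]
\end{lem}

\begin{proof}
Let $\Sigma=\lambda m\sup_g[(\sP-\sP_m)g-\lambda(\sP+\sP_m)g^2]$. Let $g_i$ and $g_i'$ be the values of $g$ on the sample and on an independent copy of it, and let $\epsilon_i$ be independent random signs. Jensen's inequality and the exchangeability of the two samples give
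\[
\E e^{\Sigma}\leq\E\sup_g\exp\sum_{i=1}^m\big[\lambda\epsilon_i(g_i'-g_i)-\lambda^2(g_i'^2+g_i^2)\big].
\]
Condition on the $2m$ points and take an $r$-net for their empirical measure. Replacing $g$ by a nearest element of the net changes the exponent by at most $2mr(\lambda+2\lambda^2M)\leq6\lambda mr$. For fixed $g$ the expectation over the signs is at most $1$, because $\cosh(\lambda(g_i'-g_i))\leq\exp(\lambda^2(g_i'^2+g_i^2))$. Thus $\E e^\Sigma\leq Ne^{6\lambda mr}$, and Markov's inequality gives the claim.
\end{proof}

\begin{prop}\label{prop:trunc}
Suppose that $\E[|Z|\mid X]\leq D$ and $\Pdim(\cH)\leq U$, where $1\leq U\leq m$. Let $\tau\geq1$, $y>0$ and
\[
\Delta=\frac{U\log(em/U)+y}{m}.
\]
With probability at least $1-2e^{-y}$, all $f,g\in\cH$ with $\cE_m^\tau(f)\leq\cE_m^\tau(g)$ satisfy
\[
\norm{f-f^*}^2\leq3\norm{g-f^*}^2+CD^2\big(\chi(\tau)+\tau\Delta\big),
\]
where $C$ is absolute.
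\end{prop}

\begin{proof}
By scaling we may take $D=1$, so that $|f^*|\leq1$. Put
\[
\Gamma_f=(f-z^\tau)^2-(f^*-z^\tau)^2=(f-f^*)(f+f^*-2z^\tau).
\]
The last factor is bounded in absolute value both by $4\tau$ and by $2+2|z|$. Conditioning on $X$ gives
\begin{equation}\label{eq:moments}
|\Gamma_f|\leq8\tau,\qquad\sP\Gamma_f^2\leq16\tau\norm{f-f^*}^2,\qquad\big|\sP\Gamma_f-\norm{f-f^*}^2\big|\leq4\chi(\tau).
\end{equation}
Both $\Gamma_f$ and $\Gamma_f^2/(8\tau)$ are pointwise $8\tau$-Lipschitz in $f$. By (F1), the classes $\{\pm\Gamma_f\}$ and $\{-\Gamma_f^2/(8\tau)\}$ therefore satisfy the hypothesis of Lemma~\ref{lem:offset} with $M=8\tau$, $r=8\tau U/m$ and $\log N\leq CU\log(em/U)$.

Take $\lambda=1/(128\tau)$ for the first class and $\lambda=1/(16\tau)$ for the second. With probability at least $1-2e^{-y}$, for all $f\in\cH$,
\begin{align*}
|(\sP-\sP_m)\Gamma_f|&\leq\frac{(\sP+\sP_m)\Gamma_f^2}{128\tau}+C\tau\Delta,\\
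(\sP_m-\sP)\Gamma_f^2&\leq\tfrac12(\sP+\sP_m)\Gamma_f^2+C\tau^2\Delta .
\end{align*}
The second line gives $\sP_m\Gamma_f^2\leq3\sP\Gamma_f^2+C\tau^2\Delta$. With \eqref{eq:moments}, the first line then gives $|(\sP-\sP_m)\Gamma_f|\leq\frac12\norm{f-f^*}^2+C\tau\Delta$. If $\cE_m^\tau(f)\leq\cE_m^\tau(g)$, it follows that
\[
\tfrac12\norm{f-f^*}^2-4\chi(\tau)-C\tau\Delta\leq\sP_m\Gamma_f\leq\sP_m\Gamma_g\leq\tfrac32\norm{g-f^*}^2+4\chi(\tau)+C\tau\Delta .\qedhere
\]
\end{proof}

Next we construct the spikes. It is known that two hidden layers of width $O(w)$ can fit $w^2$ values, see for example \cite{YSJ}. We need a version for intervals with explicit parameter bounds.

\begin{lem}\label{lem:steps}
Let $w\geq2$, $\gamma\in(0,1]$ and $M\geq1$. Consider at most $w^2$ closed intervals in $[0,1]$, possibly points, with mutual distances at least $\gamma$. Assign a value in $[-M,M]$ to each. Some ReLU network $h$ is constant on each interval with the assigned value, and has two hidden layers of width at most $2w$, parameters bounded by $8M/\gamma^2$, and output weights $\pm1$. One neuron of its first layer computes the input $t$.
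\end{lem}

\begin{proof}
Divide the intervals from left to right into at most $w$ groups of at most $w$. Let $I_{ij}$ be the $j$th interval of group $i$, let $h_{ij}$ be its value, and put $h_{i0}=0$.

For each group except the last, with right endpoint $e$, the first layer contains $(t-e)_+$ and $(t-e-\gamma)_+$. Their difference is $0$ on this group and the earlier ones, and $\gamma$ on the later ones. The first layer also contains $t=t_+$. Consequently, any function that is constant on each group and bounded by $M'$ agrees on the groups with an affine function of the first layer whose coefficients are bounded by $2M'/\gamma$.

Put $e_{ij}=\min I_{ij}-\gamma$ and $J_{ij}=h_{ij}-h_{i,j-1}$, with $e_{ij}=J_{ij}=0$ if $I_{ij}$ does not exist. By the previous paragraph with $M'=4M/\gamma$, for each $j\leq w$ there are two neurons in the second layer whose difference on group $i$ is
\[
\Big(\frac{2M}{\gamma}(t-e_{ij})-(-J_{ij})_+\Big)_+-\Big(\frac{2M}{\gamma}(t-e_{ij})-(J_{ij})_+\Big)_+ .
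\]
This equals $0$ for $t\leq e_{ij}$ and $J_{ij}$ for $t\geq e_{ij}+\gamma$. On $I_{ij'}$, the sum over $j$ is therefore $\sum_{j\leq j'}J_{ij}=h_{ij'}$.
\end{proof}

This gives about $w^2$ spikes, while the bound \eqref{eq:pdim} has the order $w^2\log w$. A third layer, used as a lookup table, closes the gap. Gains of a factor $\log w$ are familiar from lower bounds for the VC dimension \cite{BHLM}. Our points are not on a grid, and, as in a Bloom filter \cite{Bloom}, we accept spurious spikes on a set of small measure.

\begin{lem}\label{lem:spikes}
Let $w$ exceed a suitable absolute constant, and let $Q=w^{5/2}$, $\delta\in(0,1/4]$ and $0<\gamma\leq\delta w^{-5}$. Let $F=F_+\cup F_-\subset[0,1]$ be a finite set of signed points with
\[
|F|\log(1/\delta)\leq\tfrac1{400}w^2\log w .
\]
Suppose that
\begin{enumerate}
\item[(a)] points of opposite signs are at distance at least $\gamma$;
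\item[(b)] at most $w^2/16$ pairs of neighbouring points of $F$ have opposite signs and distance less than $3/Q$.
\end{enumerate}
Then there is a ReLU network $s$ with $s=\pm1$ on $F_\pm$ such that $\{t\in[0,1]:s(t)\neq0\}$ has measure at most $35\delta$. It has three hidden layers of width at most $2w+1$ and parameters bounded by $\gamma^{-3}$.
\end{lem}

\begin{proof}
Cut $F$ into \emph{clusters} at all gaps of length at least $\gamma$. By (a), each cluster has one sign. The diameters of the clusters add up to at most $\gamma|F|\leq\delta w^{-3}\log w\leq\min\{\delta,1/Q\}$.

We shall collect consecutive clusters into $n\leq w^2/4$ families, whose convex hulls we call \emph{blocks}. The points of $[0,1]$ at distance at least $\gamma$ from all blocks form at most $n+1$ closed \emph{idle} intervals. Lemma~\ref{lem:steps} applies to the blocks and idle intervals together. They cover $[0,1]$ except for a set of measure at most $2n\gamma\leq\delta$.

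If $\delta<w^{-1/12}$, then $|F|\leq w^2/4$, and each cluster can have its own block. Let $h$ equal the sign of the cluster on its block and $0$ on the idle intervals. Then $s=h_+-(-h)_+$ has the required properties. From now on let $\delta\geq w^{-1/12}$, and put
\[
b=\Big\lfloor\frac{\log w}{12\log(1/\delta)}\Big\rfloor\geq\frac{\log w}{24\log(1/\delta)},\qquad\ell=\lceil16\sqrt w\,\rceil+4,\qquad N=\lceil w^{1/3}\rceil .
\]

\emph{Step 1: the blocks.} Make a cut after every $b$th cluster. Also cut between neighbouring clusters if their minima lie in different intervals $[16j/w^2,16(j+1)/w^2)$, or if they have opposite signs and distance less than $3/Q$. By (b), the number of blocks is at most
\[
1+\frac{|F|}{b}+\frac{w^2}{16}+\frac{w^2}{16}\leq1+\Big(\frac{24}{400}+\frac18\Big)w^2\leq\frac{w^2}4 .
\]
For a cluster or block $K$, put $\nu_K=\lfloor Q\min K\rfloor$. Every cluster satisfies $QK\subseteq[\nu_K,\nu_K+2]$. Two clusters of opposite signs in one block are at distance at least $3/Q$, so their triples $\{\nu_K,\nu_K+1,\nu_K+2\}$ are disjoint. For a block $I$, the interval $QI$ and the triples of its clusters lie in $[\nu_I,\nu_I+\ell-1]$.

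Consider words of length $\ell$ over $\{-1,0,1\}$, with positions $0,\dots,\ell-1$. A word \emph{fits} $I$ if, for each cluster $K\subseteq I$, it carries the sign of $K$ at the three positions starting at $\nu_K-\nu_I$. These requirements are consistent and concern at most $3b$ positions.

\emph{Step 2: the table.} Draw $N$ words with independent letters, equal to $1$, $-1$ and $0$ with probabilities $\delta$, $\delta$ and $1-2\delta$. A given word fits a given block with probability at least $\delta^{3b}\geq w^{-1/4}$. So the probability that some block has no fitting word is at most $w^2\exp(-w^{1/12})$. By the Chernoff bound, the probability that some word has more than $4\delta\ell$ nonzero letters is at most $N\exp(-2\delta\ell/3)$, and $\delta\ell\geq16w^{5/12}$. For large $w$ we can therefore fix words for which neither event occurs.

Concatenate the words, so that they occupy the positions $0,\dots,N\ell-1$. Let $G:\R\to\R$ take these values at these integers, vanish at all other integers, and be affine in between. Then $G$ is a linear combination of the $N\ell+2\leq w$ functions $(y-i)_+$, $-1\leq i\leq N\ell$, with coefficients bounded by $4$.

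\emph{Step 3: the network.} For each block $I$ choose a fitting word, with index $j_I\in\{0,\dots,N-1\}$. Lemma~\ref{lem:steps} with $M=2Q$ gives $h$ equal to $j_I\ell-\nu_I$ on each block $I$ and to $-Q-1$ on the idle intervals. Set
\[
s(t)=G(Qt+h(t)).
\]
One more neuron in the second layer carries $t$. The parameters are bounded by $16Q/\gamma^2\leq\gamma^{-3}$.

By the definition of fitting, $s=\pm1$ on $F_\pm$. On idle intervals the argument of $G$ is at most $-1$, so $s=0$. On a block the argument stays within one word, so $s\neq0$ on a set of measure at most $8\delta\ell/Q$. The total measure is at most $(w^2/4)\cdot8\delta\ell/Q+\delta\leq35\delta$, since $\ell\leq17\sqrt w$.
\end{proof}

Applying this construction to the first coordinates of the outliers gives our basic deviation inequality.

\begin{prop}\label{prop:master}
There are an absolute constant $c_1\in(0,1]$ and a constant $C$, depending only on $u$ and $v$, with the following property. Suppose that $\E[|Z|\mid X]\leq D$. Let $W\geq C$, $\delta\in(0,1/4]$, $0<\gamma\leq\delta W^{-5}$ and $R'\geq C(R+D)\gamma^{-3}$. Let $\cH\supseteq\cN_{a[W],R',D}$, and let $U,\tau,y,\Delta$ be as in Proposition~\ref{prop:trunc}. Assume that
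\[
em\psi(\tau)\leq k,\qquad\text{where }k=\frac{c_1V}{\log(1/\delta)} .
\]
Then
\begin{equation}\label{eq:master}
\norm{\hat f-f^*}^2\leq3A(a,R,D)+CD^2\big(\delta+\chi(\tau)+\tau\Delta\big)
\end{equation}
outside an event of probability at most
\begin{equation}\label{eq:fail}
2e^{-y}+\Big(\frac{em\psi(\tau)}k\Big)^{k}+e^{-c_1V}+V^2\gamma .
\end{equation}
If $Z\geq-D$ almost surely, the last two terms can be omitted.
\end{prop}

\begin{proof}
Let $w=\lfloor W/2\rfloor-1$ and $\psi=\psi(\tau)$. Let $t(x)$ be the first coordinate of $x$, rescaled affinely from $[u,v]$ to $[0,1]$. The numbers $t_i=t(x_i)$ are uniform and almost surely distinct. Let $F$ consist of the $t_i$ of the outliers, signed according to $z_i$. We check the hypotheses of Lemma~\ref{lem:spikes}.

If $c_1$ is small, the size condition holds whenever $|F|\leq k$. With $j=\lfloor k\rfloor+1$,
\[
\PP[|F|>k]\leq\binom mj\psi^j\leq(em\psi/j)^j\leq(em\psi/k)^k .
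\]
If $Z\geq-D$, all outliers are positive, and (a) and (b) hold trivially. In general, (a) fails with probability at most $\binom m2\psi^2\cdot2\gamma\leq V^2\gamma$, since $m\psi\leq k\leq V$.

For (b), call an index $i$ \emph{close} if sample $i$ is an outlier, at most $k$ earlier samples are outliers, and $|t_i-t_{i'}|<3/Q$ for some earlier outlier $i'$. Given the earlier samples, this has probability at most $6k\psi/Q$. Suppose that $|F|\leq k$ and (b) fails. Each point belongs to at most two neighbouring pairs, so at least $j=\lceil w^2/32\rceil$ indices are close. For large $W$ and small $c_1$, this has probability at most
\[
\binom mj\Big(\frac{6k\psi}Q\Big)^j\leq\Big(\frac{6k^2}{jQ}\Big)^j\leq\big(192V^2w^{-9/2}\big)^j\leq w^{-j/4}\leq e^{-c_1V}.
\]

Outside these events, Lemma~\ref{lem:spikes} provides a network $s$. Let $f_0=\Clip_D\circ\Phi$ attain $A(a,R,D)$, and put
\[
g(x)=\Clip_D\big(f_0(x)+2D\,s(t(x))\big).
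\]
We claim that $g\in\cN_{a[W],R',D}$. The additional neurons in the first $L-1$ hidden layers carry $t(x)\geq0$. The layer of width three holds $(\Phi+D)_+$, $(\Phi-D)_+$ and $t(x)$. The last three hidden layers compute $s$, and one more neuron in each carries $f_0+D=(\Phi+D)_+-(\Phi-D)_+\geq0$. This needs width $2w+2\leq W$, and all parameters are bounded by $C(R+D)\gamma^{-3}$.

At every outlier, $g(x_i)=D\operatorname{sgn}(z_i)$. Moreover, $g(X)=f_0(X)$ except with probability $35\delta$ over $X$, so $\norm{g-f^*}^2\leq A(a,R,D)+140D^2\delta$. Lemma~\ref{lem:absorb} and Proposition~\ref{prop:trunc} now give \eqref{eq:master}.
\end{proof}

\begin{thm}\label{thm:gen}
Let $p>1$ and $\alpha>p/(p-1)$. There is a constant $C$, depending only on $p,\alpha,u,v$, with the following property. Assume Setting~\ref{set:erm} with $\E[|Z|^p\mid X]\leq D^p$. Let $\varepsilon,\varrho\in(0,1)$ and
\[
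W\geq C,\qquad V=W^2\log W\geq C\log(2/\varrho),\qquad R'\geq C(R+D)\Big(\frac{D^2W^5}{\varepsilon\varrho}\Big)^3 .
\]
Suppose that $\cH\supseteq\cN_{a[W],R',D}$, and let $U\geq\max\{V,\Pdim(\cH)\}$. If
\[
m\geq CV\Big(\frac{D^2}{\varepsilon}\cdot\frac UV\Big)^{\alpha},
\]
then
\[
\PP\big[\norm{\hat f-f^*}^2\leq3A(a,R,D)+\varepsilon\big]\geq1-\varrho .
\]
For $\cH=\cN_{a[W],R',D}$ with $W^2\geq L(a)P(a)$, it is enough that $m\geq C(D^2/\varepsilon)^\alpha V$. If $Z\geq-D$ almost surely, $\varrho$ can be deleted from the condition on $R'$.
\end{thm}

\begin{proof}
Since $1/p<1-1/\alpha$, we can fix $\theta>0$ with $(1+\theta)/p<1-1/\alpha$. Put $n=m/V$, and apply Proposition~\ref{prop:master} with
\[
\delta=\frac{\varepsilon}{C_1D^2},\qquad\gamma=\delta\varrho W^{-5},\qquad\tau=n^{(1+\theta)/p},\qquad y=V,
\]
where $C_1\geq4$ is a large constant. If $Z\geq-D$, take $\gamma=\delta W^{-5}$ instead. For large $C$ we have $m\geq U$ and $n\geq1/\delta$.

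The moment condition gives $\psi(\tau)\leq\tau^{-p}$ and $\chi(\tau)\leq\tau^{1-p}\leq n^{-1/\alpha}$. By the choice of $\theta$,
\[
\tau\Delta\leq2\,\frac UV\,\frac{\tau\log(en)}n\leq C_2\,\frac UV\,n^{-1/\alpha},
\]
with $C_2$ depending only on $p$ and $\alpha$. So the last term of \eqref{eq:master} is at most $\varepsilon$ if $C_1$, and then $C$, are large enough.

Next, $k\geq c_1V/\log n$ and $m\psi(\tau)\leq Vn^{-\theta}$. Since $n$ is large, $em\psi(\tau)/k\leq n^{-\theta/2}\leq1$. The second term of \eqref{eq:fail} is therefore at most $e^{-\theta c_1V/2}$. Also $V^2\gamma\leq\varrho/4$ when this term is present. Since $V\geq C\log(2/\varrho)$, the sum \eqref{eq:fail} is at most $\varrho$. The statement for $\cH=\cN_{a[W],R',D}$ follows from \eqref{eq:pdim}.
\end{proof}

\begin{rem}
For $p\geq2$, the exponent $p/(p-1)$ is the one obtained for least squares in \cite{FGZ}, with a polynomial deviation bound. Theorem~\ref{thm:gen} reaches every larger exponent with a failure probability as small as $e^{-cV}$. Unlike \cite[Theorem 3.1]{XW}, it compares $\hat f$ with the best element of a smaller class. Corollary~\ref{cor:nec} shows that no bound of the form used there can be polynomial in $\log(1/\varrho)$.
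\end{rem}

\subsection{Approximation error}

We return to \eqref{eq:pde}, with $f^*=f_d(\cdot,T)$. We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms. The \emph{size} of a network is the larger of its number of parameters and its largest parameter in absolute value.

\begin{assum}\label{ass}
There is $\kappa\geq1$ such that the following holds for all $d\in\mathbb N$ and $\eta\in(0,1)$, with each inequality valid for all $x,x'\in\R^d$.
\begin{enumerate}
\item[(i)] $|\mu_d(x)|+|\sigma_d(x)|\leq\kappa(d^\kappa+|x|)$ and $|\varphi_d(x)|\leq\kappa d^\kappa(1+|x|^\kappa)$.
\item[(ii)] A ReLU network $\varphi_{d,\eta}$ of size at most $\kappa(d/\eta)^\kappa$ satisfies $|\varphi_d(x)-\varphi_{d,\eta}(x)|\leq\eta(1+|x|^\kappa)$.
\item[(iii)] Either $\mu_d$ and $\sigma_d$ are affine, or they are $\kappa$-Lipschitz and
\begin{gather*}
|\varphi_d(x)-\varphi_d(x')|\leq\kappa d^\kappa(1+|x|+|x'|)^\kappa|x-x'|,\\
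|\mu_d(x)-\mu_{d,\eta}(x)|+|\sigma_d(x)-\sigma_{d,\eta}(x)|\leq\eta(1+|x|)
\end{gather*}
for some ReLU networks $\mu_{d,\eta},\sigma_{d,\eta}$ of size at most $\kappa(d/\eta)^\kappa$.
\end{enumerate}
\end{assum}

Assumption 3.2 of \cite{XW} alone implies Assumption~\ref{ass}, so their tail condition is not used. The next result follows the Monte Carlo and Euler constructions of \cite{Grohs,JSW,RZ}. We include the argument because we also need a bound on the parameters.

\begin{prop}\label{prop:approx}
Under Assumption~\ref{ass}, for every $p\geq1$ there is $C_0\geq1$ such that
\[
\E[|Z|^p\mid X]\leq(C_0d^{\kappa+\kappa^2})^p\qquad\text{for all }d.
\]
Moreover, there is a polynomial $q$ such that for all $d$ and $\varepsilon\in(0,1)$, some ReLU network $\Phi$ of size at most $q(d,\varepsilon^{-1})$ satisfies $\norm{\Phi-f^*}^2\leq\varepsilon$.
\end{prop}

\begin{proof}
All constants are independent of $d$, $\eta$ and $x\in[u,v]^d$. By (i) and the Burkholder--Davis--Gundy and Gronwall inequalities, for every $r\geq2$,
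\begin{equation}\label{eq:sde}
\sup_{t\leq T}\norm{S_t^x}_{L^r}\leq C(|x|+d^\kappa)\leq Cd^\kappa,\qquad\norm{S_t^x-S_{t'}^x}_{L^2}\leq Cd^\kappa|t-t'|^{1/2}.
\end{equation}
The first claim follows from this and the growth bound on $\varphi_d$.

We define a random map $x\mapsto\bar S^x$. In the affine case put $\bar S^x=S_T^0+\sum_jx_j(S_T^{e_j}-S_T^0)$, where $e_j$ are the unit vectors. It equals $S_T^x$ almost surely, by linearity and uniqueness.

Otherwise, let $\bar S^x$ be the endpoint of the Euler scheme with $\lceil\eta^{-2}\rceil$ steps and coefficients $\mu_{d,\eta},\sigma_{d,\eta}$. These coefficients are bounded by $(\kappa+1)(d^\kappa+|x|)$, so the scheme obeys the moment bound in \eqref{eq:sde}. Let $t'$ be the last grid time before $t$, and let $Y$ be the value of the scheme at $t'$. Then
\[
|\mu_d(S_t^x)-\mu_{d,\eta}(Y)|\leq\kappa|S_t^x-S_{t'}^x|+\kappa|S^x_{t'}-Y|+\eta(1+|Y|),
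\]
and the same holds for $\sigma_d$. It\^o's isometry and Gronwall's inequality give $\norm{S_T^x-\bar S^x}_{L^2}\leq Cd^\kappa\eta$.

In both cases put $\Xi(x)=\varphi_{d,\eta}(\bar S^x)$. Assumption~\ref{ass} and the Cauchy--Schwarz inequality give
\[
|\E\Xi(x)-f^*(x)|\leq Cd^C\eta,\qquad\E[\Xi(x)^2]\leq Cd^C .
\]
Hence the mean $\Phi$ of $\lceil\eta^{-2}\rceil$ independent copies of $\Xi$ satisfies $\E\norm{\Phi-f^*}^2\leq Cd^C\eta^2$.

For fixed Brownian paths, $\Phi$ is built by sums and compositions from polynomially many affine maps and copies of the networks in Assumption~\ref{ass}. We use the identity $y=y_+-(-y)_+$ to equalize depths and to separate composed networks, so that their parameters are not multiplied together. Thus $\Phi$ is a ReLU network whose number of parameters is polynomial in $d/\eta$. Its largest parameter is at most a polynomial in $d/\eta$ times $1+\Theta$. Here $\Theta$ is the sum of the norms of all Brownian increments used, or of all copies of $S_T^0$ and $S_T^{e_j}$ in the affine case. The expectation of $\Theta$ is polynomially bounded in $d/\eta$.

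By Markov's inequality, some realization has both $\Theta$ and $\norm{\Phi-f^*}^2$ at most three times their expectations. Take $\eta=cd^{-C}\sqrt\varepsilon$.
\end{proof}

\subsection{Estimation error}

Combining the two parts gives the main theorem.

\begin{thm}\label{thm:total}
Let Assumption~\ref{ass} hold and let $\alpha>1$. There are constants $C_0,C$ and a polynomial $q=q(d,\varepsilon^{-1})$ with the following property. Let $d\in\mathbb N$ and $\varepsilon,\varrho\in(0,1)$, and put $D=C_0d^{\kappa+\kappa^2}$ and $\Lambda=\log(1/\varrho)$. In each of the three cases below there is a class $\cH=\cN_{a,R,D}$ of the stated size for which ERM satisfies
\[
\PP\Big[\frac1{(v-u)^d}\int_{[u,v]^d}|\hat f(x)-f_d(x,T)|^2\,dx\leq\varepsilon\Big]\geq1-\varrho
\]
for all $m$ in the stated range.
\begin{enumerate}
\item[(i)] The range is
\[
m\geq q+C(D^2/\varepsilon)^{\alpha}\Lambda,
\]
and the class satisfies
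\[
L(a)\leq q,\qquad P(a)\leq q+\frac{C\Lambda}{\log(e+\Lambda)},\qquad R\leq q\,(1+\Lambda)^8\varrho^{-3}.
\]
If $\varphi_d\geq0$, the factor $\varrho^{-3}$ can be omitted.
\item[(ii)] The range is $m\geq q\,(1+\Lambda)^C$, and the class satisfies $P(a)\leq q\,(1+\Lambda)$ and $R=2$.
\item[(iii)] The range is $m\geq q\,\varrho^{-(\alpha-1)}$. The class does not depend on $\varrho$, and $\max\{P(a),R\}\leq q$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $p\geq4$ with $p/(p-1)<\alpha$ and $4/p\leq\alpha-1$, and take $C_0$ from Proposition~\ref{prop:approx}. Since $|f^*|\leq D$, clipping does not increase the approximation error. That proposition therefore gives $a_0$ and $R_0\geq1$ with $A(a_0,R_0,D)\leq\varepsilon/6$, where $P(a_0)$ and $R_0$ are polynomially bounded in $(d,\varepsilon^{-1})$. We enlarge $q$ as needed.

(i) Let $W$ be the smallest integer that satisfies the conditions on $W$ in Theorem~\ref{thm:gen} and $W^2\geq L(a_0)P(a_0)$. By minimality,
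\[
V\leq q+C\Lambda,\qquad W^2\leq q+C\Lambda/\log(e+\Lambda).
\]
Apply Theorem~\ref{thm:gen}, with $\varepsilon/2$ in place of $\varepsilon$, to $\cH=\cN_{a_0[W],R',D}$ with the smallest admissible $R'$. The size bounds follow from \eqref{eq:count}, from $L(a_0[W])=L(a_0)+4$, and from $W^{15}\leq q(1+\Lambda)^8$.

(ii) Keep $W$ and $R'$, and put $L'=L(a_0[W])$. In a network with architecture $a_0[W]$ and parameter bound $R'$, divide the weights of layer $l$ by $R'$ and its biases by $(R')^l$. The new parameters are bounded by $1$, and the output is divided by $(R')^{L'}$. Appending $\lceil L'\log_2R'\rceil\leq q(1+\Lambda)$ hidden layers of width two, with weights bounded by $2$, restores the output.

For the resulting architecture $a$ we have $\cN_{a,2,D}\supseteq\cN_{a_0[W],R',D}$ and $P(a)\leq q(1+\Lambda)$. By (F2), Theorem~\ref{thm:gen} applies with $U\leq q(1+\Lambda)^3$.

(iii) Let $\cH=\cN_{a_0,R_0,D}$. By (F2), its pseudo-dimension is at most some $U\geq1$ that is polynomial in $(d,\varepsilon^{-1})$. With $\tau=(2m/\varrho)^{1/p}$, an outlier exists with probability at most $\varrho/2$. If there is none, then $\cE_m=\cE_m^\tau$. For $m\geq U$, Proposition~\ref{prop:trunc} with $y=\log(4/\varrho)$ gives, with probability at least $1-\varrho$,
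\[
\norm{\hat f-f^*}^2\leq\frac\varepsilon2+CD^2(\tau^{1-p}+\tau\Delta)\leq\frac\varepsilon2+CD^2Um^{-1/2}\varrho^{-2/p}.
\]
This is at most $\varepsilon$ once $m\geq C(D^2U/\varepsilon)^2\varrho^{-4/p}$.
\end{proof}

Part (iii) contains \cite[Theorem 3.2]{XW}, under weaker hypotheses and with an arbitrarily small power of $\varrho^{-1}$. In part (ii), all of $m$, $P(a)$, $R$ and $D$ are polynomial in $d$, $\varepsilon^{-1}$ and $\log(1/\varrho)$. We show next that the orders in $\varrho$ of the sample size and the number of parameters in part (i) are optimal.

\subsection{Important cases and matching lower bounds}

\begin{case}[Heat equations]
Let $\mu_d=0$ and $\sigma_d=\sqrt2I_d$. These coefficients are affine and satisfy the growth bound in Assumption~\ref{ass}(i). Theorem~\ref{thm:total} thus applies to all initial functions satisfying (i) and (ii).
\end{case}

For this case a standard two-point argument bounds the sample size of any method from below.

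\begin{prop}
Let $\varepsilon\in(0,1)$ and $\varrho\in(0,1/4)$. Suppose that an estimator based on $(x_i,z_i)_{i\leq m}$ has squared error at most $\varepsilon$ with probability at least $1-\varrho$ for both initial functions $\varphi_d(x)=\langle e_1,x\rangle+3j\sqrt\varepsilon$, $j=0,1$, of the heat equation. Then
\[
m\geq\frac{4T}{9\varepsilon}\log\frac1{4\varrho}.
\]
\end{prop}

\begin{proof}
The two solutions equal their initial functions and are at distance $3\sqrt\varepsilon$. The estimator therefore yields a test with both error probabilities at most $\varrho$. Given $X$, the label is normal with variance $2T$, so the Kullback--Leibler divergence between the two sample laws is $9m\varepsilon/(4T)$. By the Bretagnolle--Huber inequality \cite[Chapter 2]{Tsybakov}, the two error probabilities add up to at least $\frac12\exp(-9m\varepsilon/(4T))$.
\end{proof}

\begin{case}[Black--Scholes equations with call payoffs]\label{case:BS}
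Let $u>0$, $\mu_d(x)=(r_jx_j)_{j\leq d}$ and $\sigma_d(x)=\mathrm{diag}(\beta_jx_j)\Sigma_d$, where the rows of $\Sigma_d$ are unit vectors. Let $\varphi_d$ be the basket call or the call on the maximum,
\[
\varphi_d(x)=\Big(\sum_{j}\omega_jx_j-K\Big)_+\qquad\text{or}\qquad\varphi_d(x)=\Big(\max_j\omega_jx_j-K\Big)_+ ,
\]
with $K>0$, $\omega_j\geq0$, $\omega_1>0$ and $\beta_1\neq0$. The numbers $r_j,\beta_j,\omega_j,K$ are bounded uniformly in $j$ and $d$. Both payoffs are ReLU networks of polynomial size \cite{Grohs}, so Assumption~\ref{ass} holds with $\varphi_d\geq0$.
\end{case}

\begin{example}[Basket calls]
Let $\sum_j\omega_j=1$. By Minkowski's inequality, $\E[|Z|^p\mid X]\leq D^p$ with $D$ independent of $d$. For a fixed Brownian path, $x\mapsto\varphi_d(S_T^x)$ is a single neuron. Averaging $\lceil C/\varepsilon\rceil$ copies gives $A(a,R,D)\leq\varepsilon/6$ with $L(a)=2$ and $P(a)\leq Cd/\varepsilon$. For every $\alpha>1$, Theorem~\ref{thm:gen} now shows that
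\[
m\geq C\varepsilon^{-\alpha}\Big(\frac d\varepsilon\log\frac{2d}\varepsilon+\log\frac1\varrho\Big)
\]
samples suffice, with $C$ independent of $d$.
\end{example}

In Case~\ref{case:BS} the labels have lognormal tails, and we can identify the failure probability of ERM.

\begin{thm}\label{thm:BS}
Fix $d$ and an equation as in Case~\ref{case:BS}. There are $\varepsilon_0\in(0,1)$ and $C$, depending only on the equation and the cube, such that the following holds.
\begin{enumerate}
\item[(i)] Let $\cH$ be as in Setting~\ref{set:erm}. Suppose that it contains the constant function $D$ and that $\Pdim(\cH)\leq U$, where $U\geq1$. For all $m\geq CU$,
\[
\PP\big[\norm{\hat f-f^*}^2>\varepsilon_0\big]\geq\exp\big\{-CU\log^2(Dm/U)\big\}.
\]
\item[(ii)] Fix $\varepsilon\in(0,\varepsilon_0]$, $D\geq\max\{1,\sup f^*\}$, and $a,R$ with $A(a,R,D)\leq\varepsilon/6$. There are $C',c'>0$ such that for all $W\geq C'$, $R'\geq C'W^{15}$ and $m\geq C'V$, ERM over $\cN_{a[W],R',D}$ satisfies
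\[
\exp\big\{-C'V\log^2(m/V)\big\}\leq\PP\big[\norm{\hat f-f^*}^2>\varepsilon\big]\leq\exp\big\{-c'V\log^2(m/V)\big\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The coordinates of $S_T^x$ are $x_j\exp\{(r_j-\beta_j^2/2)T+|\beta_j|\sqrt T\,\xi^{(j)}\}$, where the $\xi^{(j)}$ are standard normal and independent of $X$.

(i) The function $f^*$ is continuous, and $f^*(v,\dots,v)>f^*(u,\dots,u)$. Hence there are $y_0\in\R$ and $\eta,\zeta\in(0,1)$ with
\[
\PP[f^*(X)\leq y_0]\geq\eta,\qquad\PP[f^*(X)\geq y_0+4\zeta]\geq\eta .
\]
Put $\varepsilon_0=\eta\zeta^2/4$. If $D\leq y_0+2\zeta$, every $f\in\cH$ has squared error at least $4\eta\zeta^2$, and there is nothing to prove. Let $D>y_0+2\zeta$.

The sets $O_f=\{x:f(x)\leq D-\zeta\}$, $f\in\cH$, have VC dimension at most $U$. Let $k=\lceil C_1U\rceil\leq m$, with $C_1$ large in terms of $\eta$. Let $E_1$ be the event that, for every $f$, the frequency of $O_f$ among $x_1,\dots,x_k$ is within $\eta/4$ of its probability. By (F3), $\PP[E_1]\geq1/2$.

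Put $M=2+2mD^2/(\eta\zeta k)$. The payoff is at least $\omega_1$ times the first asset, minus $K$. So there is $C_2$ such that $z_i\geq M$ whenever the variable $\xi^{(1)}$ of sample $i$ is at least $C_2\log M$. Let $E_2$ be the event that this happens for all $i\leq k$. It is independent of $E_1$, and the Gaussian lower tail bound gives
\[
\PP[E_1\cap E_2]\geq\tfrac12\exp(-Ck\log^2M)\geq\exp\{-CU\log^2(Dm/U)\}.
\]
On $E_1\cap E_2$, compare $\hat f$ with the constant $D$. Since all $z_i\geq0$,
\[
0\geq\sum_{i=1}^m\Big[\hat f(x_i)^2-D^2+2z_i\big(D-\hat f(x_i)\big)\Big]\geq-mD^2+2M\zeta\,\#\{i\leq k:x_i\in O_{\hat f}\}.
\]
Thus $O_{\hat f}$ has frequency at most $\eta/4$, and so probability at most $\eta/2$. On a set of probability at least $\eta/2$ we then have $f^*\leq y_0$ and $\hat f>y_0+\zeta$. Therefore $\norm{\hat f-f^*}^2\geq\eta\zeta^2/2>\varepsilon_0$.

(ii) The class contains the constant $D$, because $R'\geq D$. The lower bound follows from (i) and \eqref{eq:pdim}.

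For the upper bound, note that $Z\geq0$ and $\E[|Z|\mid X]=f^*(X)\leq D$. Put $n=m/V$. Apply Proposition~\ref{prop:master} with $U=CV$, a small constant $\delta$ depending on $\varepsilon$ and $D$, and
\[
\gamma=\delta W^{-5},\qquad\tau=\sqrt n,\qquad y=V\log^2n .
\]
As $n\to\infty$, both $\chi(\tau)$ and $\tau\Delta\leq Cn^{-1/2}\log^2n$ tend to zero. So the right side of \eqref{eq:master} is at most $\varepsilon$ for $n\geq C'$.

Since $Z\leq C\max_j\exp(C|\xi^{(j)}|)$, we have $\psi(\tau)\leq\exp(-c\log^2n)$ for large $n$. The number $k$ is a constant multiple of $V$. Hence $em\psi(\tau)/k\leq Cn\psi(\tau)\leq\exp(-\frac c2\log^2n)$ for large $n$. The first two terms of \eqref{eq:fail} then add up to at most $\exp(-c'V\log^2n)$, and the other two are absent.
\end{proof}

\begin{cor}\label{cor:nec}
Fix an equation as in Theorem~\ref{thm:BS}, and fix $\varepsilon\leq\varepsilon_0$ and $D\geq1$. For $\cH=\cN_{a,R,D}$ with $R\geq D$, let $m_0(\cH,\varrho)$ be the least integer such that $\PP[\norm{\hat f-f^*}^2>\varepsilon]\leq\varrho$ for all $m\geq m_0$, or $\infty$ if there is none. Let $\Lambda=\log(1/\varrho)\to\infty$.
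\begin{enumerate}
\item[(i)] For a fixed class, $m_0(\cH,\varrho)\geq\exp(c\sqrt\Lambda)$.
\item[(ii)] If classes $\cH_\varrho$ satisfy $m_0(\cH_\varrho,\varrho)=O(\Lambda)$, then $\Pdim(\cH_\varrho)\geq c\Lambda$. If their depth is also bounded, they have at least $c\Lambda/\log\Lambda$ parameters.
\end{enumerate}
\end{cor}

\begin{proof}
Assume $m_0<\infty$. Let $U=\max\{1,\Pdim(\cH)\}$ and $m=\max\{m_0,\lceil CU\rceil\}$. Theorem~\ref{thm:BS}(i) gives
\[
\Lambda\leq CU\log^2(Dm/U).
\]
For fixed $U$ this proves (i). If $m_0=O(\Lambda)$, then $y=\Lambda/U$ satisfies $y\leq C\log^2(C+Cy)$, so $y$ is bounded. The last claim follows from (F2).
\end{proof}

The generalization error in \cite[Theorem 3.1]{XW} equals $\norm{\hat f-f^*}^2-A(a,R,D)$. Applying part (i) with $\varepsilon=\varepsilon_0$ to a class with $A(a,R,D)\leq\varepsilon_0/2$ shows that this theorem becomes false if $\varrho^{-1}$ is replaced by $\log(1/\varrho)$. Part (ii) matches the number of parameters in Theorem~\ref{thm:total}(i), where the depth does not depend on $\varrho$.

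\section{Conclusion}\label{sec:conc}

For linear Kolmogorov PDEs satisfying Assumption~\ref{ass}, ERM over clipped ReLU networks avoids the curse of dimensionality with a sample size linear in $\log(1/\varrho)$, even though the labels may have no exponential moment. No robust loss or truncation of the data is needed, only enough spare capacity to fit the outliers. For Black--Scholes calls this mechanism determines the failure probability. Our networks absorb $cV$ outliers of any size, while $CV$ large outliers make the minimizer fail.

Two limitations remain. As in \cite{Berner,XW}, we study a global minimizer computed from exact samples of the diffusion, and we do not address the optimization error. Also, for initial functions that are unbounded below, the optimal sample size in Theorem~\ref{thm:total}(i) uses a parameter bound polynomial in $\varrho^{-1}$. With bounded parameters we obtain only a power of $\log(1/\varrho)$, as in Theorem~\ref{thm:total}(ii).

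\begin{thebibliography}{99}

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res., 20 (2019), arXiv:1703.02930.

\bibitem{Beck} C.~Beck, S.~Becker, P.~Grohs, N.~Jaafari, and A.~Jentzen, \emph{Solving the Kolmogorov PDE by means of deep learning}, J. Sci. Comput., 88 (2021), arXiv:1806.00421.

\bibitem{Berner} J.~Berner, P.~Grohs, and A.~Jentzen, \emph{Analysis of the generalization error: Empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations}, SIAM J. Math. Data Sci., 2 (2020), pp.~631--657.

\bibitem{Bloom} B.~H. Bloom, \emph{Space/time trade-offs in hash coding with allowable errors}, Commun. ACM, 13 (1970), pp.~422--426.

\bibitem{Catoni} O.~Catoni, \emph{Challenging the empirical mean and empirical variance: A deviation study}, Ann. Inst. Henri Poincar\'e Probab. Stat., 48 (2012), pp.~1148--1185.

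\bibitem{Cimpean} I.~C\^impean, T.~Do, L.~Gonon, A.~Jentzen, and I.~Popescu, \emph{Error analysis for the deep Kolmogorov method}, arXiv:2508.17167.

\bibitem{DLX} Y.~Ding, R.~Li, and L.~Xue, \emph{New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression}, arXiv:2511.15841.

\bibitem{FGZ} J.~Fan, Y.~Gu, and W.-X. Zhou, \emph{How do noise tails impact on deep ReLU networks?}, Ann. Statist., 52 (2024), arXiv:2203.10418.

\bibitem{Gonon} L.~Gonon, \emph{Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality}, J. Mach. Learn. Res., 24 (2023), arXiv:2106.08900.

\bibitem{Grohs} P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger, \emph{A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations}, Mem. Amer. Math. Soc., 284 (2023).

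\bibitem{Haas} M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart, \emph{Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension}, Advances in Neural Information Processing Systems, 36 (2023).

\bibitem{Haussler} D.~Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A, 69 (1995), pp.~217--232.

\bibitem{JSW} A.~Jentzen, D.~Salimova, and T.~Welti, \emph{A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients}, Commun. Math. Sci., 19 (2021), pp.~1167--1205.

\bibitem{KP} A.~K. Kuchibhotla and R.~K. Patra, \emph{On least squares estimation under heteroscedastic and heavy-tailed errors}, Ann. Statist., 50 (2022), arXiv:1909.02088.

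\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan, \emph{Learning with square loss: Localization through offset Rademacher complexity}, Conference on Learning Theory, 2015.

\bibitem{MW} S.~Madhow and Y.-X. Wang, \emph{``Deep lifts'': Neural networks can generalize even with the dumbest optimizer}, arXiv:2610.23009.

\bibitem{RZ} C.~Reisinger and Y.~Zhang, \emph{Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems}, Anal. Appl., 18 (2020), pp.~951--999.

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{XFW} J.~Xiao, F.~Fu, and X.~Wang, \emph{Deep learning based on randomized quasi-Monte Carlo method for solving linear Kolmogorov partial differential equation}, arXiv:2310.18100.

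\bibitem{XW} J.~Xiao and X.~Wang, \emph{Error analysis for empirical risk minimization over clipped ReLU networks in solving linear Kolmogorov partial differential equations}, arXiv:2310.12582.

\bibitem{YSJ} C.~Yun, S.~Sra, and A.~Jadbabaie, \emph{Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity}, Advances in Neural Information Processing Systems, 32 (2019), arXiv:1810.07770.

\end{thebibliography}
\end{document}
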